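# Compatible Principles for Extension-ranking Semantics: A Complete Classification for Five Classical Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extension-ranking semantics orders the sets of arguments of a finite argumentation framework by plausibility. Skiba, Rienstra, Thimm, Heyninck and Kern-Isberner proposed seven principles for such semantics, and none of their semantics satisfies all seven. For each of the complete, grounded, preferred and semi-stable semantics, we construct an extension-ranking semantics that satisfies all seven and compares two sets in polynomial time. For these four semantics and for admissibility, we also determine exactly which combinations of the seven principles and totality are satisfiable. Every satisfiable combination can be realised in polynomial time, with one exception: comparing sets under any total ranking that generalises the preferred or the semi-stable semantics is coNP-hard.

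**Keywords:** Abstract Argumentation, Extension-ranking Semantics, Principle-based Analysis

## 1. Introduction

An abstract argumentation framework [8] is a directed graph of arguments and attacks. An extension semantics selects the sets of arguments that can be accepted together, but gives no advice when none of these sets is available. *Extension-ranking semantics* [13, 14] address this by ordering all sets of arguments.

Skiba et al. [14] evaluate such rankings by seven principles. Their central result concerns a family of lexicographic rankings $\mathsf{r}\text{-}\sigma$ whose best sets are the $\sigma$-extensions. For the complete, grounded, preferred and semi-stable semantics, they report that $\mathsf{r}\text{-}\sigma$ satisfies every principle except *addition robustness*. The following example of theirs shows what goes wrong.

**Example 1** ([14]). Consider the attacks $a\leftrightarrow c$, $b\leftrightarrow d$, $c\to e$, $d\to e$ and $e\to f$. The position $\{a\}$ is complete, whereas $\{b,c\}$ omits the argument $f$ that it defends. Hence $\mathsf{r\text{-}co}$ prefers $\{a\}$. Now suppose that an attack from $a$ to $b$ is discovered. Then $\{a\}$ defends $d$ and, through $d$, also $f$. Since it omits both, $\mathsf{r\text{-}co}$ now prefers $\{b,c\}$. The better position has lost by attacking its rival.

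This raises the question whether the principles can be satisfied together, and what it costs to demand in addition that any two sets be comparable. Our contributions are as follows.

- For the complete, grounded, preferred and semi-stable semantics, we give polynomial-time rankings that satisfy all seven principles (Theorem 1). This includes decomposition, which the rankings $\mathsf{r}\text{-}\sigma$ in fact violate (Example 2).
- For the grounded semantics, we give a *total* polynomial-time ranking that satisfies every principle except decomposition. It measures circular defence by spectral radii.
- For these four semantics and admissibility, we classify all combinations of the seven principles and totality as unsatisfiable, realisable in polynomial time, or satisfiable but necessarily coNP-hard (Theorem 2).

Section 2 gives the background. Section 3 presents the principles and the main theorems. Section 4 develops two general tools, which Section 5 uses to construct the rankings. Section 6 treats the limits of the principles and totality. Section 7 discusses related work and Section 8 concludes. Proofs are in the appendices.

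## 2. Preliminaries

### 2.1. Extension Semantics

An *argumentation framework* (AF) is a pair $F=(A,R)$ with $A$ finite and $R\subseteq A\times A$. We write $F+(a,b)$ for $(A,R\cup\{(a,b)\})$. The notation $F_1\cup F_2$ always denotes the union of AFs $F_i=(A_i,R_i)$ with $A_1\cap A_2=\emptyset$. Connectedness refers to the underlying undirected graph.

For $E\subseteq A$, let $E^+$ be the set of arguments attacked by $E$ and $E^-$ the set of attackers of $E$. The *range* of $E$ is $E\cup E^+$. The set $E$ *defends* $a$ if every attacker of $a$ lies in $E^+$, and $\mathcal F_F(E)$ is the set of arguments that $E$ defends. Following [13, 14], put

$$\mathsf{Conflicts}_F(E)=R\cap(E\times E),\quad \mathsf{Undef}_F(E)=E\setminus\mathcal F_F(E),\quad \mathsf{Unatt}_F(E)=A\setminus(E\cup E^+).$$

**Definition 1** ([8, 6]). A set $E$ is

- *admissible* ($\mathsf{ad}$) if $\mathsf{Conflicts}_F(E)$ and $\mathsf{Undef}_F(E)$ are empty;
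- *complete* ($\mathsf{co}$) if it is admissible and $\mathcal F_F(E)=E$;
- *grounded* ($\mathsf{gr}$) if it is the least complete set;
- *preferred* ($\mathsf{pr}$) if it is a maximal admissible set;
- *semi-stable* ($\mathsf{sst}$) if it is complete and its range is maximal among the ranges of complete sets.

Throughout, $\sigma$ is one of these five semantics, and $\sigma(F)$ is the nonempty set of $\sigma$-extensions. We use the following standard facts.

- If an admissible set $E$ defends $a$, then $E\cup\{a\}$ is admissible (the Fundamental Lemma).
- The grounded extension is $\bigcup_i\mathcal F_F^i(\emptyset)$.
- The preferred extensions are the maximal complete sets, and $\mathsf{sst}(F)\subseteq\mathsf{pr}(F)$.
- $E\in\sigma(F_1\cup F_2)$ iff $E\cap A_i\in\sigma(F_i)$ for $i=1,2$.

We call $a$ *reinstatable for* $E$ if $a\in\mathcal F_F(E)\setminus(E\cup E^+\cup E^-)$. Such an argument does not attack itself, since otherwise $E$ would attack it.

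### 2.2. Nonnegative Matrices

Let $\rho(M)$ be the spectral radius of a square matrix $M\ge0$. The matrix is *irreducible* if the digraph of its nonzero entries is strongly connected. This includes all $1\times1$ matrices. We need three facts from Perron–Frobenius theory [5, Ch. 2].

- **(M1)** If $0\le N\le M$, or if $N$ is a principal submatrix of $M$, then $\rho(N)\le\rho(M)$. The inequality is strict if $M$ is irreducible and $N\ne M$.
- **(M2)** If $Mz\le\lambda z$ for a strictly positive vector $z$, then $\rho(M)\le\lambda$.
- **(M3)** An irreducible $M$ has a strictly positive left eigenvector for the eigenvalue $\rho(M)$.

## 3. Principles for Extension-ranking Semantics

An *extension-ranking semantics* $\tau$ assigns to each AF $F=(A,R)$ a preorder $\sqsupseteq^\tau_F$ on $2^A$, in which higher sets are more plausible. Its strict part is $\sqsupset^\tau_F$. We drop indices that are clear from the context. We call $\tau$ *tractable* if, given $F$, $E$ and $E'$, one can decide $E\sqsupseteq^\tau_F E'$ in polynomial time.

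**Definition 2.** The seven principles of [14] require the following for all AFs and all sets of arguments.

- *$\sigma$-generalisation* (Gen): the maximal elements of $\sqsupseteq_F$ are exactly the $\sigma$-extensions.
- *Composition* (Com): if $E\cap A_i\sqsupseteq_{F_i}E'\cap A_i$ for $i=1,2$, then $E\sqsupseteq_{F_1\cup F_2}E'$.
- *Decomposition* (Dec): the converse of composition holds.
- *Weak reinstatement* (WR): if $a$ is reinstatable for $E$, then $E\cup\{a\}\sqsupseteq_F E$.
- *Strong reinstatement* (SR): if $a$ is reinstatable for $E$, then $E\cup\{a\}\sqsupset_F E$.
- *Addition robustness* (AR): if $E\sqsupseteq_F E'$, $a\in E$ and $b\in E'\setminus E$, then $E\sqsupseteq_{F+(a,b)}E'$.
- *Syntax independence* (SI): isomorphisms of AFs preserve the ranking.

We also consider *totality* (Tot): any two sets are comparable.

The ranking $\mathsf{r\text{-}ad}$ of [14] prefers the set whose $\mathsf{Conflicts}$ is smaller under inclusion. If the conflicts coincide, it compares $\mathsf{Undef}$ in the same way. Each other $\mathsf{r}\text{-}\sigma$ arises by applying further criteria to the ties of $\mathsf{r\text{-}ad}$. These rankings are stated in [14, Table 2] to satisfy Dec, but they do not.

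**Example 2.** Let $F_1=(\{x\},\{(x,x)\})$ and $F_2=(\{a,b\},\{(a,b)\})$. In $F_1\cup F_2$, every $\mathsf{r}\text{-}\sigma$ has $\{b\}\sqsupset\{x\}$, because only $\{x\}$ has a conflict. Dec would give $\{b\}\sqsupseteq_{F_2}\emptyset$. However, $\emptyset\sqsupset_{F_2}\{b\}$, because $b$ is undefended.

Our main results are the following.

**Theorem 1.** For each $\sigma\in\{\mathsf{co},\mathsf{gr},\mathsf{pr},\mathsf{sst}\}$ there is a tractable extension-ranking semantics that satisfies all seven principles. For $\sigma=\mathsf{ad}$ there is a tractable one that satisfies all of them except SR. On connected AFs, these semantics

1. keep every strict comparison made by $\mathsf{r\text{-}ad}$;
2. compare any two sets, if $\sigma\in\{\mathsf{ad},\mathsf{gr}\}$;
3. compare any two sets of which neither is complete, if $\sigma\in\{\mathsf{co},\mathsf{pr},\mathsf{sst}\}$.

**Theorem 2.** Let $\sigma\in\{\mathsf{ad},\mathsf{co},\mathsf{gr},\mathsf{pr},\mathsf{sst}\}$ and let $P$ be a subset of {Gen, Com, Dec, WR, SR, AR, SI, Tot}. Some extension-ranking semantics satisfies $P$ if and only if $P$ includes none of the following:

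- (a) {Tot, Dec, Gen} or {Tot, Dec, SR};
- (b) {Gen, SR}, when $\sigma=\mathsf{ad}$;
- (c) {Gen, Tot, AR}, when $\sigma\in\{\mathsf{co},\mathsf{pr},\mathsf{sst}\}$.

Suppose that $P$ is satisfiable. If $\sigma\in\{\mathsf{pr},\mathsf{sst}\}$ and $P$ contains Gen and Tot, then comparing two sets is coNP-hard under every semantics satisfying $P$. In all other cases, some tractable semantics satisfies $P$.

## 4. Cost Functions and Connected Components

### 4.1. Cost Functions

Addition robustness concerns two sets at once. We obtain it from conditions on one set at a time.

**Definition 3.** A *cost function* $c$ assigns to each AF $F$ and set $E$ a value $c_F(E)$ in a fixed totally ordered abelian group. It must be invariant under isomorphisms and satisfy

$$c_{F_1\cup F_2}(E)=c_{F_1}(E\cap A_1)+c_{F_2}(E\cap A_2).$$

It is *reinstating* if $c_F(E\cup\{a\})<c_F(E)$ whenever $a$ is reinstatable for $E$. It is *robust* if

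- **(R1)** $c_{F+(a,b)}(E)\le c_F(E)$ whenever $a\in E$ and $b\notin E$, and
- **(R2)** $c_{F+(a,b)}(E)\ge c_F(E)$ whenever $b\in E$.

The semantics *induced* by $c$ has $E\sqsupseteq_F E'$ iff $c_F(E)\le c_F(E')$.

Directly from the definition, an induced semantics satisfies Tot, Com and SI. It satisfies SR and WR if $c$ is reinstating, and AR if $c$ is robust.

We order tuples lexicographically and define

$$k^{\mathsf{ad}}_F(E)=\big(|\mathsf{Conflicts}_F(E)|,\ |\mathsf{Undef}_F(E)|\big),\qquad k_F(E)=\big(k^{\mathsf{ad}}_F(E),\ |\mathsf{Unatt}_F(E)|\big).$$

**Lemma 3.** Both $k^{\mathsf{ad}}$ and $k$ are robust cost functions. Adding a reinstatable argument does not increase $k^{\mathsf{ad}}$, and $k$ is reinstating.

We will define a cost function $k^\sigma$ for each $\sigma$, and we write $\mathsf{t}\text{-}\sigma$ for the total semantics it induces. The semantics $\mathsf{t\text{-}ad}$ is the ranking $\mathsf{r\text{-}c\text{-}ad}$ of [14]. It is tractable and satisfies Gen, Com, WR, AR, SI and Tot.

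### 4.2. Componentwise Evaluation

**Definition 4.** The *componentwise version* $\tau^{cc}$ of $\tau$ has $E\sqsupseteq_F^{\tau^{cc}}E'$ iff $E\cap B\sqsupseteq^\tau_{F|_B}E'\cap B$ for every connected component $B$ of $F$. Here $F|_B$ is the restriction of $F$ to $B$.

A new attack may join two components. Composition ensures that robustness survives this.

**Proposition 4.** The semantics $\tau^{cc}$ satisfies Com and Dec. It inherits each of Gen, WR, SR, SI and tractability from $\tau$. If $\tau$ satisfies Com and AR, then $\tau^{cc}$ satisfies AR.

It therefore suffices to obtain the other six principles. The AF of Example 1 is connected, so componentwise evaluation alone does not repair the failure shown there.

## 5. Robust Extension-ranking Semantics

### 5.1. Complete, Preferred and Semi-stable Semantics

We rank sets by $k$, but restrict which sets may be placed above a complete set.

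**Definition 5.** Let $\sigma\in\{\mathsf{co},\mathsf{pr},\mathsf{sst}\}$. The *guarded semantics* $\mathsf{g}\text{-}\sigma$ has $E\sqsupseteq_F E'$ iff one of the following holds:

- (i) $E'$ is not complete and $k_F(E)\le k_F(E')$;
- (ii) both sets are complete and
  - $E=E'$, for $\sigma=\mathsf{co}$;
  - $E\supseteq E'$, for $\sigma=\mathsf{pr}$;
  - $\mathsf{Unatt}_F(E)\subseteq\mathsf{Unatt}_F(E')$, for $\sigma=\mathsf{sst}$.

**Example 3.** In the original AF of Example 1, we have $k(\{a\})=(0,0,4)$ and $k(\{b,c\})=(0,0,1)$. Since only $\{a\}$ is complete, the two sets are incomparable. The set $\{b,c\}$ is instead beaten by $\{b,c,f\}$, both before and after the new attack.

**Proposition 5.** For $\sigma\in\{\mathsf{co},\mathsf{pr},\mathsf{sst}\}$, $\mathsf{g}\text{-}\sigma$ is a tractable extension-ranking semantics that satisfies Gen, Com, WR, SR, AR and SI.

### 5.2. Grounded Semantics

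A total ranking with the grounded extension on top has to penalise circular defence. Counting the members of a set that lie outside the grounded extension does not work, because reinstatement can increase this number. We therefore locate the circular parts of a set and measure how well each is defended.

For an argument $x$, let $D_E(x)$ be the set of members of $E$ that attack $x$.

**Definition 6.** A *challenge* to $E$ in $F$ is a pair $(C,f)$, where $\emptyset\ne C\subseteq E$ and $f$ selects for each $u\in C$ an attacker $f(u)$ of $u$ with $D_E(f(u))\subseteq C$. Its matrix $M\in\{0,1\}^{C\times C}$ has $M_{uv}=1$ iff $v\in D_E(f(u))$. Its *rate* is $\rho(M)$. A *trap* is a challenge whose matrix is irreducible.

Thus, in a challenge, only members of $C$ can answer the selected attacks on $C$. Take a strongly connected component of the digraph of $M$ that no edge leaves, and restrict $f$ to it. Together with (M1), this shows:

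**(T)** Every challenge restricts to a trap, whose rate is at most that of the challenge.

A low rate indicates weak defence. We remove the weakest traps first and record how many arguments they contain.

**Definition 7.** For $\theta\ge0$, the *layer* $L_\theta$ of $E$ is the union of the sets $C$ over all traps $(C,f)$ of rate $\theta$ such that $C\cap L_\eta=\emptyset$ for every $\eta<\theta$. The *profile* $w_F(E)$ is the function $\theta\mapsto|L_\theta|$.

The recursion is well defined because there are finitely many traps. The finitely supported functions $[0,\infty)\to\mathbb Z$ form a totally ordered abelian group, in which $w<w'$ iff $w(\theta)<w'(\theta)$ at the least $\theta$ where they differ.

A trap of rate $0$ consists of a single argument with an unanswered attacker. Hence $L_0=\mathsf{Undef}_F(E)$, and the profile refines the number of undefended arguments. We define

$$k^{\mathsf{gr}}_F(E)=\big(|\mathsf{Conflicts}_F(E)|,\ w_F(E),\ |\mathsf{Unatt}_F(E)|\big).$$

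**Example 4.** Consider the attacks $a\leftrightarrow b$ and $b\to c$. Each of $\{a\}$, $\{a,c\}$ and $\{b\}$ has exactly one trap, with one argument and rate $1$. In particular, reinstating $c$ does not change the profile of $\{a\}$. The set $\{c\}$ has a trap of rate $0$. Writing $\equiv$ for a tie, $\mathsf{t\text{-}gr}$ gives

$$\emptyset\sqsupset\{a,c\}\equiv\{b\}\sqsupset\{a\}\sqsupset\{c\}\sqsupset\{b,c\}\sqsupset\{a,b\}\sqsupset\{a,b,c\}.$$

Profiles can be compared trap by trap.

**Lemma 6.** Suppose that for every trap $(C,f)$ of $E$ in $F$ there is a trap $(\hat C,\hat f)$ of $\hat E$ in $\hat F$ such that either $\hat C\subseteq C$ and its rate is strictly smaller, or $\hat C=C$ and its rate is the same. Then $w_F(E)\le w_{\hat F}(\hat E)$.

**Proposition 7.** The function $k^{\mathsf{gr}}$ is a robust and reinstating cost function, and the grounded extension is its unique minimiser. Hence $\mathsf{t\text{-}gr}$ satisfies Gen, Com, WR, SR, AR, SI and Tot.

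A set can have exponentially many traps, and their rates can be irrational. Nevertheless, the layers can be found by linear programming.

**Proposition 8.** The semantics $\mathsf{t\text{-}gr}$ is tractable.

## 6. Incompatibilities and Totality

The first incompatibilities already appear in AFs with at most two arguments.

**Proposition 9.** No semantics satisfies Tot and Dec together with Gen or with SR. For $\sigma=\mathsf{ad}$, no semantics satisfies Gen and SR.

The guarded semantics can leave a complete set incomparable with another complete set, or with a set that is not complete. Neither kind of incomparability can be eliminated.

**Proposition 10.** Let $\sigma\in\{\mathsf{co},\mathsf{pr},\mathsf{sst}\}$ and let $\tau$ satisfy Gen and AR. Then two $\sigma$-extensions of some connected AF are incomparable. If $\tau$ also satisfies SR, then in some connected AF a $\sigma$-extension is incomparable with a set that is not complete.

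Totality becomes possible once AR and Dec are given up. Let $\mathrm{cl}_F(E)$ be the least $X\supseteq E$ with $\mathcal F_F(X)\subseteq X$, and put

$$k^{\mathsf{co}}_F(E)=\big(k_F^{\mathsf{ad}}(E),\ |\mathrm{cl}_F(E)\setminus E|\big).$$

For $\sigma\in\{\mathsf{pr},\mathsf{sst}\}$, let $k^\sigma_F(E)$ be the largest $m$ for which there is a chain $E_m\sqsupset\dots\sqsupset E_0=E$ under $(\mathsf{g}\text{-}\sigma)^{cc}$.

**Proposition 11.** For $\sigma\in\{\mathsf{co},\mathsf{pr},\mathsf{sst}\}$, the semantics $\mathsf{t}\text{-}\sigma$ satisfies Gen, Com, WR, SR, SI and Tot. Moreover, $\mathsf{t\text{-}co}$ is tractable.

**Proposition 12.** Let $\sigma\in\{\mathsf{pr},\mathsf{sst}\}$. If $\tau$ satisfies Gen and Tot, then deciding $E\sqsupseteq^\tau_F E'$ is coNP-hard.

Table 1 collects the results.

| $\sigma$ | Properties given up | Witness | Comparison |
|---|---|---|---|
| ad | SR, Tot | $(\mathsf{t\text{-}ad})^{cc}$ | polynomial |
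| ad | SR, Dec | $\mathsf{t\text{-}ad}$ [14] | polynomial |
| gr | Tot | $(\mathsf{t\text{-}gr})^{cc}$ | polynomial |
| gr | Dec | $\mathsf{t\text{-}gr}$ | polynomial |
| co, pr, sst | Tot | $(\mathsf{g}\text{-}\sigma)^{cc}$ | polynomial |
| co | Dec, AR | $\mathsf{t\text{-}co}$ | polynomial |
| pr, sst | Dec, AR | $\mathsf{t}\text{-}\sigma$ | coNP-hard for every witness |

*Table 1: All maximal satisfiable sets of the eight properties that contain Gen.*

## 7. Related Work

The closest work is that of Skiba et al. [13, 14]. The principles, the sets $\mathsf{Conflicts}$, $\mathsf{Undef}$ and $\mathsf{Unatt}$, and the idea of comparing their cardinalities lexicographically are theirs. Our $\mathsf{t\text{-}co}$ is a minor variant of their $\mathsf{r\text{-}c\text{-}co}$. The first part of Proposition 10 adapts their counterexample for two-level rankings to arbitrary rankings. Our statements about [14] refer to the arXiv version of April 2025. We have not compared them with the text of the journal version.

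Besides Example 2, two corrections matter when comparing our results with theirs.

- The ranking $\mathsf{r\text{-}pr}$ does satisfy AR, contrary to [14, Table 2]. If $E\sqsupseteq^{\mathsf{r\text{-}pr}}E'$ and $E'\not\subseteq E$, then $E\sqsupset^{\mathsf{r\text{-}ad}}E'$, and the inclusions in the proof of Lemma 3 preserve this strict comparison. The principle that $\mathsf{r\text{-}pr}$ lacks is Dec.
- The ranking $\mathsf{r\text{-}c\text{-}sst}$ violates Gen, contrary to [14, Table 3]. It orders complete sets by the size of their range, and the semi-stable extensions $E_1$ and $S_2$ of the AF $H_1$ in Appendix C have ranges of different sizes.

Their rankings $\mathsf{r\text{-}c\text{-}gr}$ and $\mathsf{r\text{-}c\text{-}pr}$ break ties by inclusion and are not total.

Bengel et al. [4] use the length of a longest chain above a set to derive argument rankings from extension rankings. We use the same notion for $k^{\mathsf{pr}}$ and $k^{\mathsf{sst}}$. Rienstra et al. [10] study the robustness of ordinary semantics under changes to the attack relation.

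Challenges resemble the unfounded sets of logic programming [15], and they witness failures of strong defence [3]. Optimising the spectral radius of a matrix whose rows are chosen independently is a known problem [9], which also underlies entropy games [1, 2]. Steps 1 and 2 in the proof of Proposition 8 follow standard ideas from that area, namely Collatz–Wielandt inequalities and root separation. Our contribution there is the layered profile, its monotonicity properties and the computation of its layers.

## 8. Conclusion

For the complete, grounded, preferred and semi-stable semantics, the seven principles can be satisfied together in polynomial time. The trade-offs begin with totality. A total generalisation of the grounded semantics has to give up only decomposition. For the complete semantics it also has to give up addition robustness. For the preferred and semi-stable semantics it has to give up tractability as well, unless P = NP. We leave the corresponding classification for other semantics, such as ideal and eager, to future work.

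## Appendix A. Technical Proofs of Section 4

**Proof of Lemma 3.** In $F_1\cup F_2$, each of $\mathsf{Conflicts}$, $\mathsf{Undef}$ and $\mathsf{Unatt}$ is the disjoint union of the corresponding sets in $F_1$ and $F_2$. This gives additivity, and invariance under isomorphisms is clear. For robustness, we may assume $(a,b)\notin R$.

*(R1).* Let $a\in E$ and $b\notin E$. The conflicts of $E$ and the attackers of its members are unchanged, while $E^+$ can only grow. Thus $\mathsf{Undef}(E)$ and $\mathsf{Unatt}(E)$ can only shrink.

*(R2).* Let $b\in E$. If $a\in E$, then $\mathsf{Conflicts}(E)$ grows strictly. Otherwise $\mathsf{Conflicts}(E)$, $E^+$ and $\mathsf{Unatt}(E)$ are unchanged, and $\mathsf{Undef}(E)$ can only grow.

*Reinstatement.* Adding a reinstatable argument $a$ creates no conflict. Since $a\in\mathcal F_F(E)\subseteq\mathcal F_F(E\cup\{a\})$, the set $\mathsf{Undef}$ can only shrink. The set $\mathsf{Unatt}$ loses $a$ and gains nothing. ∎

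**Proof of Proposition 4.** The ranking $\tau^{cc}$ is the product of the preorders on the components. This gives Com and Dec, and shows that SI and tractability are inherited.

An element of a product is maximal iff all its coordinates are maximal. Since $\sigma$-extensions are also determined componentwise, Gen is inherited. If $a$ is reinstatable for $E$ and lies in the component $B$, then it is reinstatable for $E\cap B$ in $F|_B$. Adding $a$ changes no other coordinate, so WR and SR are inherited.

For AR, let $E\sqsupseteq^{\tau^{cc}}_F E'$, $a\in E$, $b\in E'\setminus E$ and $F'=F+(a,b)$. The component $B$ of $F'$ that contains $a$ and $b$ is a union of one or two components of $F$. Using Com in the second case, we obtain $E\cap B\sqsupseteq^\tau_{F|_B}E'\cap B$. By AR for $\tau$, the same comparison holds in $F'|_B$. All other components are unchanged. ∎

## Appendix B. Technical Proofs of Section 5

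### B.1. Technical Proofs of Section 5.1

**Proof of Proposition 5.** Tractability and SI are clear. In clause (ii), both sets have $k^{\mathsf{ad}}=(0,0)$, and each of the three conditions implies $\mathsf{Unatt}(E)\subseteq\mathsf{Unatt}(E')$. Hence, under either clause,

$$E\sqsupseteq_F E'\ \Longrightarrow\ k_F(E)\le k_F(E').\tag{1}$$

*Preorder.* Reflexivity is clear. Let $E\sqsupseteq E'\sqsupseteq E''$. If $E''$ is not complete, then (1) and clause (i) give $E\sqsupseteq E''$. If $E''$ is complete, then so are $E'$ and $E$, and the conditions in (ii) are transitive.

*SR and WR.* If $a$ is reinstatable for $E$, then $E$ is not complete and $k(E\cup\{a\})<k(E)$. Clause (i) and (1) give $E\cup\{a\}\sqsupset E$.

*Gen.* If $E$ is not admissible, then $k(\emptyset)<k(E)$, so $\emptyset\sqsupset E$. If $E$ is admissible but not complete, then any $a\in\mathcal F_F(E)\setminus E$ is reinstatable by the Fundamental Lemma, so $E$ is again not maximal. A complete set can be beaten only through clause (ii). For $\mathsf{co}$, this never happens. For $\mathsf{pr}$, it happens iff the set has a complete proper superset. For $\mathsf{sst}$, it happens iff its range is properly contained in the range of a complete set.

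*Com.* Suppose that $E\cap A_i\sqsupseteq_{F_i}E'\cap A_i$ for $i=1,2$. If $E'$ is not complete, then (1) and additivity give clause (i) for the union. If $E'$ is complete, then both of its parts are complete. So clause (ii) holds in both parts, and therefore in the union.

*AR.* Let $E\sqsupseteq_F E'$, $a\in E$, $b\in E'\setminus E$ and $F'=F+(a,b)$. By (1) and Lemma 3, $k_{F'}(E)\le k_{F'}(E')$. This settles the case where $E'$ is not complete in $F'$.

Suppose that $E'$ is complete in $F'$. Then $a\notin E'$, so $E'$ attacks the same arguments in $F$ and $F'$. Removing the new attack keeps $E'$ admissible and does not change the attackers of any argument outside $E'$. Hence $E'$ is complete in $F$, and $E\sqsupseteq_F E'$ holds by clause (ii).

Since $b\in E'\setminus E$, this is possible only for $\sigma=\mathsf{sst}$. Then $b$ lies in the range of $E$ in $F$, so $E$ already attacks $b$ in $F$. Consequently $E^+$ and the attackers of the members of $E$ are unchanged, and $E$ defends no new argument. Thus $E$ is complete in $F'$. Both ranges are unchanged, so clause (ii) holds in $F'$. ∎

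### B.2. Technical Proofs of Section 5.2

**Proof of Lemma 6.** Let $L_\theta$ and $\hat L_\theta$ be the layers of $E$ and $\hat E$. If they all coincide, the profiles are equal. Otherwise let $\theta$ be least with $L_\theta\ne\hat L_\theta$.

Take a trap $(C,f)$ that contributes to $L_\theta$, and let $(\hat C,\hat f)$ be given by the hypothesis. Since $\hat C\subseteq C$, the set $\hat C$ is disjoint from $\hat L_\eta=L_\eta$ for all $\eta<\theta$. If its rate were some $\eta<\theta$, Definition 7 would give $\hat C\subseteq\hat L_\eta$. This is impossible because $\hat C\neq\emptyset$. So $\hat C=C$, its rate is $\theta$, and $C\subseteq\hat L_\theta$.

It follows that $L_\theta\subsetneq\hat L_\theta$, and hence $w_F(E)<w_{\hat F}(\hat E)$. ∎

**Proof of Proposition 7.** *Cost function.* Invariance under isomorphisms is clear. If $M_{uv}=1$ in a challenge, then $v$ attacks an attacker of $u$, so $u$ and $v$ lie in the same component of the AF. By irreducibility, the traps of $E$ in $F_1\cup F_2$ are exactly the traps of $E\cap A_1$ in $F_1$ and of $E\cap A_2$ in $F_2$. By induction over the rates, each layer is the disjoint union of the corresponding layers of the two parts. Thus $w$, and hence $k^{\mathsf{gr}}$, is additive.

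The proof of Lemma 3 describes how $\mathsf{Conflicts}$ and $\mathsf{Unatt}$ change. For robustness and reinstatement, it therefore suffices to prove the weak inequalities for $w$.

*(R1).* Let $a\in E$, $b\notin E$ and $F'=F+(a,b)$. Let $(C,f)$ be a trap of $E$ in $F'$, with matrix $M'$. The members of $E$ have the same attackers in $F$, and each set $D_E(x)$ in $F$ is contained in its counterpart in $F'$. So $(C,f)$ is a challenge in $F$, with a matrix $M\le M'$. If $M=M'$, it is a trap of the same rate. Otherwise $\rho(M)<\rho(M')$ by (M1), and (T) gives a trap inside $C$ of strictly smaller rate. Lemma 6 yields $w_{F'}(E)\le w_F(E)$.

*(R2).* Let $b\in E$, $(a,b)\notin R$ and $F'=F+(a,b)$. If $a\in E$, the first coordinate of the cost increases. Otherwise no set $D_E(x)$ changes, so every trap in $F$ is a trap in $F'$ with the same matrix. Lemma 6 yields $w_F(E)\le w_{F'}(E)$.

*Reinstatement.* Let $a$ be reinstatable for $E$ and let $(C,f)$ be a trap of $E\cup\{a\}$. If $a\notin C$, it is a trap of $E$ with the same matrix. If $a\in C$, then some member of $E$ attacks $f(a)$, and this member lies in $C\setminus\{a\}$. So the restriction of $f$ to $C\setminus\{a\}$ is a challenge to $E$, and its matrix is a proper principal submatrix of the original one. By (M1) and (T), $E$ has a trap inside $C$ of strictly smaller rate. Lemma 6 yields $w_F(E\cup\{a\})\le w_F(E)$.

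*The minimiser.* Let $G$ be the grounded extension, and note that $w_F(E)=0$ iff $E$ has no trap.

Suppose that $(C,f)$ is a challenge to $G$. Let $i\ge1$ be least such that $\mathcal F_F^i(\emptyset)$ contains some $u\in C$. Then some $v\in\mathcal F_F^{i-1}(\emptyset)\subseteq G$ attacks $f(u)$. So $v\in C$, contradicting the choice of $i$. Hence $k_F^{\mathsf{gr}}(G)=(0,0,|\mathsf{Unatt}(G)|)$.

Let $E\not\subseteq G$. Since $\mathcal F_F(G)=G$, each $u\in E\setminus G$ has an attacker $f(u)\notin G^+$. Then $(E\setminus G,f)$ is a challenge to $E$. By (T), $w_F(E)>0$, so $E$ costs more than $G$.

Finally, let $E\subsetneq G$. The range of $E$ is contained in that of $G$, and it misses $G\setminus E$ because $G$ has no conflicts. So $|\mathsf{Unatt}(E)|>|\mathsf{Unatt}(G)|$, and again $E$ costs more than $G$. ∎

**Proof of Proposition 8.** Fix $F$ and $E$, assume $n=|A|\ge1$, and write $D$ for $D_E$. Let $X\subseteq E$ and let $d\in(0,1]^X$ be rational. The *$d$-rate* of a challenge inside $X$ is the spectral radius of its matrix after each row $u$ has been multiplied by $d_u$. Let $\mu(X,d)$ be the least $d$-rate of a trap of $E$ inside $X$, or $\infty$ if there is none. All finite values lie in $[0,n]$.

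*Step 1: a linear system.* Let $I$ be the set of pairs $(u,x)$ such that $u\in X$, $x$ attacks $u$, and $D(x)\subseteq X$. We claim that, for $\lambda\ge0$, we have $\mu(X,d)>\lambda$ iff there is $y\in\mathbb R_{\ge0}^X$ with

$$d_u\sum_{v\in D(x)}y_v\ \ge\ \lambda y_u+1\qquad\text{for all }(u,x)\in I.\tag{2}$$

Suppose that $y$ solves (2). Let $M$ be the scaled matrix of a trap $(C,f)$ inside $X$, and let $y_C$ be the restriction of $y$ to $C$. Then $My_C\ge\lambda y_C+\mathbf1$. Multiplying by the left eigenvector $\ell$ from (M3) gives $(\rho(M)-\lambda)\,\ell^\top y_C\ge\ell^\top\mathbf1>0$. Hence $\rho(M)>\lambda$.

Conversely, suppose that (2) has no solution. By Farkas' lemma [12], there is a nonzero $p\in\mathbb R^I_{\ge0}$ such that, with $q_u=\sum_xp_{u,x}$,

$$\sum_{(u,x)\in I:\ v\in D(x)}d_u\,p_{u,x}\ \le\ \lambda q_v\qquad\text{for all }v\in X.\tag{3}$$

Let $U=\{u:q_u>0\}$, which is nonempty. By (3), $p_{u,x}>0$ implies $D(x)\subseteq U$. Define a $U\times U$ matrix by

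$$N_{uv}=d_u\sum_{x:\ (u,x)\in I,\ v\in D(x)}p_{u,x}/q_u.$$

Then (3) gives $N^\top q\le\lambda q$ on $U$, so $\rho(N)\le\lambda$ by (M2). For any $\lambda'>\lambda$, the series $z=\sum_{j\ge0}(N/\lambda')^j\mathbf1$ therefore converges to a strictly positive vector with $Nz\le\lambda'z$.

For each $u\in U$, choose $f(u)$ to minimise $\sum_{v\in D(x)}z_v$ among the $x$ with $p_{u,x}>0$. Then $(U,f)$ is a challenge. Since a minimum is at most an average, its scaled matrix $M$ satisfies $Mz\le Nz\le\lambda'z$. By (M2), $\rho(M)\le\lambda'$. Restricting to a trap as in (T) and applying (M1) gives $\mu(X,d)\le\lambda'$. As $\lambda'>\lambda$ was arbitrary, the claim follows.

*Step 2: exact comparisons.* Feasibility of rational linear inequalities is decidable in polynomial time [12]. Taking $\lambda=n$ in Step 1 decides whether $\mu(X,d)$ is finite. If it is, bisection approximates it within $2^{-m}$ in time polynomial in $m$ and the input size.

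A finite value of $\mu$ is an eigenvalue of a matrix of order at most $n$ whose entries are $0$ or entries of $d$. Given two such values, possibly for different sets $E$, multiply the two characteristic polynomials and clear denominators. This shows that both values are roots of one nonzero integer polynomial of degree at most $2n$ whose coefficients have polynomial bit length. Distinct real roots of such a polynomial differ by more than $2^{-m}$, for some $m$ polynomial in its degree and that bit length [11]. Only this bound is needed, not the polynomial itself. Approximating both values within $2^{-m-3}$ thus decides whether they are equal and, if not, which is smaller.

The same bound gives a rational $\delta\in(0,1)$, of bit length polynomial in $n$, such that distinct rates of traps differ by more than $\delta$.

*Step 3: finding a layer.* Suppose that $\theta=\mu(X,\mathbf1)$ is finite and positive. For $u\in X$, let $d^u$ equal $1-\delta/n$ at $u$ and $1$ elsewhere. Consider a trap inside $X$, of rate $r\ge\theta$.

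- If $r>\theta$, its $d^u$-rate is at least $(1-\delta/n)r\ge r-\delta>\theta$.
- If $r=\theta$ and the trap does not contain $u$, its $d^u$-rate is $\theta$.
- If $r=\theta$ and the trap contains $u$, then row $u$ is nonzero, since the matrix is irreducible and $r>0$. By (M1), its $d^u$-rate is less than $\theta$.

Hence $u$ belongs to a trap of rate $\theta$ inside $X$ iff $\mu(X,d^u)<\mu(X,\mathbf1)$. Step 2 decides this.

*Step 4: the algorithm.* Start with $L_0=\mathsf{Undef}(E)$ and $X=E\setminus L_0$. While $\theta=\mu(X,\mathbf1)$ is finite, use Step 3 to compute the union of the traps of rate $\theta$ inside $X$, and remove it from $X$. After the removal, every trap inside $X$ has rate greater than $\theta$. By induction, the removed sets are exactly the nonempty layers $L_\theta$ with $\theta>0$, in increasing order of $\theta$. There are at most $n$ rounds.

Each rate is represented by the pair $(E,X)$ that produced it. By Step 2, the rates arising from two sets can be compared exactly. Hence their profiles, and their costs, can be compared in polynomial time. ∎

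## Appendix C. Technical Proofs of Section 6

**Proof of Proposition 9.** Suppose that $X_i\sqsupset_{F_i}Y_i$ in two disjoint AFs. By Dec, the sets $X_1\cup Y_2$ and $Y_1\cup X_2$ are incomparable in $F_1\cup F_2$, so Tot fails.

Both Gen and SR provide such strict comparisons. Gen forces $\emptyset\sqsupset\{x\}$ in any AF that consists of one self-attacking argument $x$. SR forces $\{x\}\sqsupset\emptyset$ in any AF that consists of one unattacked argument $x$. The latter comparison also contradicts Gen for $\mathsf{ad}$, since $\emptyset$ is admissible. ∎

**Proof of Proposition 10.** Let $H$ have the arguments $a_i,t_i,b_i,y_i,z_i$ for $i=1,2$. Throughout, $j=3-i$. The attacks are, for $i=1,2$,

$$a_i\to a_j,\quad a_i\to t_i,\quad t_i\to t_i,\quad t_i\to b_i,\quad b_i\to y_i,\quad b_i\to z_i,\quad a_i\to b_j.$$

Let $H_i$ be $H$ without the attack $(a_i,b_j)$. Both $H_1$ and $H_2$ are connected. Put

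$$E_i=\{a_i,b_i\},\qquad N_i=E_i\cup\{y_j\},\qquad S_i=E_i\cup\{y_j,z_j\}.$$

In all three AFs, a complete set has $t_i$ in its range iff it contains $a_i$. So if exactly one complete set contains $a_i$, that set is semi-stable and hence a $\sigma$-extension. We apply this twice, noting that $\{a_1\}$ and $\{a_2\}$ are admissible and therefore extend to complete sets.

- In $H_i$, a complete set containing $a_i$ contains $b_i$ and excludes $a_j,t_i,t_j,y_i,z_i$. It attacks neither $t_j$ nor $b_j$, so it also excludes $b_j,y_j,z_j$. Hence it equals $E_i$, and $E_i\in\sigma(H_i)$.
- In both $H_i$ and $H$, the argument $a_j$ defends all of $S_j$. Every other argument is attacked by $S_j$ or attacks itself. Hence $S_j$ is the only complete set containing $a_j$, and $S_j\in\sigma(H_i)\cap\sigma(H)$.

Suppose that $E_1$ and $S_2$ are comparable in $H_1$. Since $E_1$ is maximal, $E_1\sqsupseteq_{H_1}S_2$. Applying AR to $(a_1,b_2)$ gives $E_1\sqsupseteq_HS_2$. Since $S_2$ is maximal in $H$, so is $E_1$. But $E_1$ defends $y_2$ in $H$ and is therefore not complete. This contradicts Gen and proves the first statement.

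For the second statement, note that $N_j$ is not complete in $H_i$, since it defends $z_i$. Suppose that $E_i$ and $N_j$ are comparable in $H_i$ for both values of $i$. Maximality gives $E_i\sqsupseteq_{H_i}N_j$, and AR gives $E_i\sqsupseteq_HN_j$. In $H$, the argument $y_i$ is reinstatable for $E_j$, so SR gives $N_j\sqsupset_HE_j$. Thus $E_1\sqsupset_HE_2\sqsupset_HE_1$, a contradiction. ∎

**Proof of Proposition 11.** It suffices to show that each $k^\sigma$ is a reinstating cost function that is nonnegative and vanishes exactly on $\sigma(F)$. Nonnegativity and invariance under isomorphisms are clear.

*$\sigma=\mathsf{co}$.* The closure is obtained by iterating $X\mapsto X\cup\mathcal F_F(X)$. This takes polynomial time and acts separately on the parts of a disjoint union, which gives tractability and additivity. The cost vanishes iff $E$ is admissible and $\mathcal F_F(E)\subseteq E$. If $a$ is reinstatable for $E$, then $a\in\mathrm{cl}(E)\setminus E$ and $\mathrm{cl}(E\cup\{a\})=\mathrm{cl}(E)$. So the last coordinate decreases, while $k^{\mathsf{ad}}$ does not increase.

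*$\sigma\in\{\mathsf{pr},\mathsf{sst}\}$.* By Propositions 4 and 5, $(\mathsf{g}\text{-}\sigma)^{cc}$ satisfies all seven principles. Under this ranking, $E\sqsupseteq E'$ implies $k^\sigma(E)\le k^\sigma(E')$, and $E\sqsupset E'$ implies $k^\sigma(E)<k^\sigma(E')$. So $k^\sigma$ is reinstating by SR, and it vanishes exactly on $\sigma(F)$ by Gen.

By Com and Dec, the ranking on $F_1\cup F_2$ is the product of the rankings on the parts. Following a longest chain first in one part and then in the other shows that

$$k^\sigma_{F_1\cup F_2}(E)\ge k^\sigma_{F_1}(E\cap A_1)+k^\sigma_{F_2}(E\cap A_2).$$

Every strict upward step in the product lowers the right-hand side by at least one. This gives the reverse inequality. ∎

**Proof of Proposition 12.** Deciding whether $\emptyset$ is the only admissible set of an AF $F_0$ is coNP-complete [7]. Form $F$ from $F_0$ by adding new arguments $p,q,s,t$, an attack from $q$ to every argument of $F_0$, and the attacks

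$$p\leftrightarrow q,\quad p\to s,\quad s\to s,\quad q\to t,\quad t\to t.$$

The set $\{q\}$ is the only complete set with $t$ in its range. So it is semi-stable and preferred.

The admissible sets containing $p$ are the sets $\{p\}\cup X$ with $X\in\mathsf{ad}(F_0)$. If $\mathsf{ad}(F_0)=\{\emptyset\}$, then $\{p\}$ is the only complete set with $s$ in its range, so it is semi-stable and preferred. Otherwise $\{p\}$ is not preferred, and hence not semi-stable.

By Tot and the maximality of $\{q\}$, we have $\{p\}\sqsupseteq_F\{q\}$ iff $\{p\}$ is maximal. By Gen, this holds iff $\mathsf{ad}(F_0)=\{\emptyset\}$. ∎

## Appendix D. Proofs of the Main Theorems

**Proof of Theorem 1.** Take $(\mathsf{t}\text{-}\sigma)^{cc}$ for $\sigma\in\{\mathsf{ad},\mathsf{gr}\}$, and $(\mathsf{g}\text{-}\sigma)^{cc}$ otherwise. The principles and tractability follow from Lemma 3 and Propositions 4, 5, 7 and 8.

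On a connected AF, $\tau^{cc}$ coincides with $\tau$. So items 2 and 3 follow from Definitions 3 and 5. For item 1, let $E\sqsupset^{\mathsf{r\text{-}ad}}E'$. Then $k^{\mathsf{ad}}(E)<k^{\mathsf{ad}}(E')$. The same strict inequality follows for $k$, and also for $k^{\mathsf{gr}}$, because $L_0=\mathsf{Undef}$. Moreover, $E'$ is not admissible, so clause (i) of Definition 5 and (1) give $E\sqsupset E'$ under the guarded semantics. ∎

**Proof of Theorem 2.** Propositions 9 and 10 show that the sets in (a)–(c) are unsatisfiable. Suppose that $P$ includes none of them.

First let Gen $\notin P$.

- If Tot $\notin P$, use $(\mathsf{t\text{-}gr})^{cc}$.
- If Dec $\notin P$, use $\mathsf{t\text{-}gr}$.
- Otherwise SR $\notin P$ by (a), and the ranking that ties all sets satisfies $P$.

Now let Gen $\in P$. By (b), SR $\notin P$ if $\sigma=\mathsf{ad}$.

- If Tot $\notin P$, use the semantics of Theorem 1.
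- If Tot $\in P$, then Dec $\notin P$ by (a). By (c), also AR $\notin P$ if $\sigma\in\{\mathsf{co},\mathsf{pr},\mathsf{sst}\}$. So $\mathsf{t}\text{-}\sigma$ satisfies $P$, by Lemma 3, Proposition 7 or Proposition 11.

All these witnesses have been shown to be tractable, or are trivially so, except $\mathsf{t\text{-}pr}$ and $\mathsf{t\text{-}sst}$. These two are used exactly when $\sigma\in\{\mathsf{pr},\mathsf{sst}\}$ and $P$ contains Gen and Tot. In that case Proposition 12 applies to every semantics satisfying $P$. ∎
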